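# Almost Identifiable Effects and the Limits of Neural Causal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural causal models (NCMs) decide whether a causal query is identifiable by maximizing and minimizing it over the models that fit the data. The procedure is sound and complete when the two values are compared exactly, but it is implemented with a positive threshold. In this paper, we study how much of the guarantee extends to a threshold, assuming unlimited data and perfect optimization. First, we construct diagrams on $N$ binary variables in which the average treatment effect is not identifiable, yet every positive observational distribution determines it to within $2^{-\Omega(N)}$. Giving some covariates a third value restores a gap of at least one. We also show that every non-identifiable interventional probability has worst-case gap at least $2^{-O(N^2)}$. Second, we prove that deciding from the diagram whether the gap always stays below a threshold is NP-hard for observational data, where exact identification takes polynomial time. Third, with experimental data the same problem is coNEXP-complete for an average treatment effect in diagrams with one confounded clique.

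## 1 Introduction

Before estimating the effect of an action, one needs to know whether the data and assumptions determine it. For effects of interventions and observational data, the ID algorithm answers this question in polynomial time from the causal diagram (Tian & Pearl, 2003; Shpitser & Pearl, 2006; Huang & Valtorta, 2006). When the answer is negative, the effect can still be bounded (Manski, 1990; Zhang et al., 2022).

A second line of work treats identification as optimization. Building on Xia et al. (2021), Xia, Pan & Bareinboim (2022) train two NCMs to match a collection of observational and experimental distributions. One model maximizes the query and the other minimizes it. They prove that checking whether this *max-min gap* is zero is sound and complete, and relate it to symbolic identification (their Thm. 3 and Corol. 2). Their implementation reports identifiability when the gap is below $\tau=0.05$, and they leave error guarantees to future work (their Apps. B.4 and E).

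A particular distribution can have a small gap for simple reasons. For instance, $P(y_x)$ is nearly determined when almost everyone receives treatment $x$. Li et al. (2026) give many conditions of this kind. One might still expect every non-identifiable treatment effect to have a large gap on *some* data, so that the threshold test and the symbolic algorithms classify diagrams alike. This paper shows that they do not, through the following contributions.

1. We exhibit a non-identifiable average treatment effect whose gap is exponentially small at every positive distribution (Thm. 1). Conversely, we bound how small a nonzero worst-case gap can be (Thm. 2).
2. We show that it is NP-hard to tell a worst-case gap near zero from one near one, even for observational data and a single treatment (Thm. 3).
3. We show that, with experiments, the worst-case gap of a treatment effect can equal the value of any two-prover game (Thm. 4). Hence no calculus with polynomial-size derivations is sound and complete at a positive threshold (Corol. 2).

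Appendix A contains the proofs, and Appendix B discusses earlier work and the sources of our techniques.

**Preliminaries.** A causal diagram $\mathcal G$ over $N$ variables $\mathbf V$ has acyclic directed edges and bidirected edges. Its *c-components* are the connected components of the bidirected part. Each variable has a given finite domain with at least two values.

A $\mathcal G$-NCM has one independent uniform latent variable for each maximal bidirected clique. Each observed variable is a neural network applied to its parents and to the latents of its cliques. We write $\Omega(\mathcal G)$ for the set of these models and $Y_x$ for the value of $Y$ under $do(X=x)$. The average treatment effect is $\mathrm{ATE}=P(Y_{X=1}=1)-P(Y_{X=0}=1)$.

The data are a list $\mathbb Z=\{P(\mathbf V_{\mathbf z_k})\}_k$, where each $\mathbf z_k$ assigns values to a possibly empty set of variables. As in Xia et al. (2022), we require $\mathbb Z>0$: every configuration of the non-intervened variables has positive probability.

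Our upper bounds hold for all measurable mechanisms. Our constructions use finitely many independent finite-valued latents, each shared within a clique, and may ignore some inputs. They are therefore realized by $\mathcal G$-NCMs (Xia et al., 2022, Thm. 2).

**Definition 1 (Worst-Case Gap).** For a query $Q$, let
$$\Delta(\mathcal G,\mathbb Z,Q)=\sup\{|Q(M_1)-Q(M_2)| : M_1,M_2\in\Omega(\mathcal G),\ \mathbb Z(M_1)=\mathbb Z(M_2)>0\}.$$
The query is *identifiable* if $\Delta=0$, and *$\tau$-identifiable* if $\Delta\le\tau$. ∎

Thus $\Delta$ is the supremum of the max-min gap over all positive data. It depends on which distributions are available, but not on their numerical values.

## 2 Neural Identification with a Threshold

Let $\mathcal G_n$ have the $3n+4$ variables $X,Y,A,B$ and $S_j,T_j,W_j$ for $1\le j\le n$. Its directed edges are
$$S_j\to T_j\to A\to Y,\qquad W_j\to X\to B\to Y.$$
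Its bidirected edges form a single path:
$$X\leftrightarrow T_1\leftrightarrow W_1\leftrightarrow T_2\leftrightarrow\cdots\leftrightarrow T_n\leftrightarrow W_n\leftrightarrow B\leftrightarrow S_n\leftrightarrow\cdots\leftrightarrow S_1\leftrightarrow A.$$
Through $X\to B\to Y$, the ATE can take any value in $(-1,1)$.

**Theorem 1 (Almost Identifiable Treatment Effect).** If all variables are binary, then
$$2^{-n}\le\Delta(\mathcal G_n,\{P(\mathbf V)\},\mathrm{ATE})\le16e^{-n/300}.$$
If $T_1,\dots,T_n$ are ternary instead, then $\Delta\ge1$. ∎

To see why the domain matters, note that each $T_j$ has two roles. The only relevant quantity left undetermined is a parity of $A$, $B$ and all the $S_j$. This parity reaches $Y$ only if the $T_j$ copy the $S_j$ accurately. But it stays hidden only if the $T_j$ respond to their latents, since they are colliders on the confounding path from $X$ to $B$. A ternary variable can reserve one value for the second role. A binary variable must trade one role against the other, and the losses multiply along the path.

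**Corollary 1 (Failure of Subexponential Thresholds).** Let $\tau(N)=2^{-o(N)}$. For all large $n$, the test with threshold $\tau(3n+4)$ reports the ATE as identifiable at every positive distribution generated by the binary $\mathcal G_n$, although the ATE is not identifiable. ∎

Thm. 1 also has a positive reading. The ID algorithm fails on $\mathcal G_n$, yet any NCM that fits the data returns the ATE with exponentially small error. The next result limits how far this can go.

**Theorem 2 (Minimum Nonzero Gap).** For every diagram and all finite domains, an effect $Q=P(\mathbf y_{\mathbf x})$ that is not identifiable from $P(\mathbf V)$ has $\Delta\ge2^{-N(N+3)}$. ∎

## 3 Symbolic Identification with a Threshold

Since the threshold test disagrees with the existing symbolic algorithms, one could look for a new graphical criterion that matches it. Unless P = NP, no such criterion is efficient.

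**Theorem 3 (Hardness from Observations).** There is a constant $\gamma>0$ for which the following problem is NP-hard. Given $\mathcal G$ and $Q=P(\mathbf y_x)$, with a single treatment and $\mathbb Z=\{P(\mathbf V)\}$, distinguish
$$\Delta\le2^{-N^\gamma}\qquad\text{from}\qquad\Delta\ge1-N^{-\gamma}.$$
This holds for every choice of finite domains. ∎

The neural approach also accepts arbitrary lists of experiments. In that setting we obtain an unconditional lower bound, with a single outcome.

In a *two-prover game*, a verifier given by Boolean circuits draws uniform coins and sends one question to each of two non-communicating provers. It then accepts or rejects based on the coins and the answers. The *value* of the game is the largest achievable acceptance probability.

**Theorem 4 (Gap-Game Equivalence).** From a two-prover game one can construct in polynomial time a diagram $\mathcal G$ on binary variables and a list $\mathbb Z$ such that $\Delta(\mathcal G,\mathbb Z,\mathrm{ATE})$ equals the value of the game. The bidirected edges form one clique. The list contains $P(\mathbf V)$, and each experiment sets at most four variables. ∎

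**Corollary 2 (No Efficient Complete Calculus).** Fix a rational $\tau\in(0,1)$. Deciding $\tau$-identifiability of the ATE is coNEXP-complete for binary diagrams whose c-components are cliques. In particular, it has no sound and complete proof system with polynomial-size proofs checkable in polynomial time. ∎

## 4 Conclusions

The agreement between neural and symbolic identification does not extend to any fixed positive threshold. Some non-identifiable effects pass the threshold test on all positive data (Thm. 1), and recognizing the effects that always pass is intractable (Thm. 3, Corol. 2). These limits come from the model class, so better training cannot remove them.

Two questions remain open. The smallest nonzero worst-case gap for observational data lies between $2^{-O(N^2)}$ and $2^{-\Omega(N)}$, and we do not know the correct exponent. We also do not know whether Thm. 3 holds with a single outcome.

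## References

- M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.
- L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.
- M. Bläser, J. Dörfler, M. Liśkiewicz, B. van der Zander. Probabilistic and causal satisfiability: constraining the model. arXiv:2504.19944, 2025.
- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.
- P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 1999.
- L. Bynum, R. Ranganath, K. Cho. Computational identifiability. arXiv:2606.19361, 2026.
- R. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.
- U. Feige, J. Kilian. Zero knowledge and the chromatic number. *JCSS*, 1998.
- U. Feige, L. Lovász. Two-prover one-round proof systems: their power and their problems. STOC, 1992.
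- Y. Huang, M. Valtorta. Pearl's calculus of intervention is complete. UAI, 2006.
- S. Karlin, J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 1959.
- Y. Kivva, E. Mokhtarian, J. Etesami, N. Kiyavash. Revisiting the general identifiability problem. UAI, 2022.
- A. Li, S. Mueller, X. Shu, J. Pearl. ε-Identifiability of causal quantities. AISTATS, 2026. arXiv:2301.12022.
- N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- C. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.
- M. Naor, A. Shamir. Visual cryptography. EUROCRYPT, 1994.
- L. Schulman, P. Srivastava. Stability of causal inference. UAI, 2016.
- I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI, 2006.
- J. Tan, J. Blanchet, V. Syrgkanis. Consistency of neural causal partial identification. arXiv:2405.15673, 2024.
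- J. Tian, J. Pearl. On the identification of causal effects. UCLA Technical Report R-290-L, 2003.
- K. Xia, K.-Z. Lee, Y. Bengio, E. Bareinboim. The causal-neural connection: expressiveness, learnability, and inference. NeurIPS, 2021.
- K. Xia, Y. Pan, E. Bareinboim. Neural causal models for counterfactual identification and estimation. arXiv:2210.00035, 2022.
- J. Zhang, J. Tian, E. Bareinboim. Partial counterfactual identification from observational and experimental data. ICML, 2022.
- D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

## A Proofs

Throughout, a *coin* is a fresh fair bit.

### A.1 Proof of Theorem 1 and Corollary 1

Name the latents along the bidirected path as follows:
$$X\overset{L_1}{\leftrightarrow}T_1\overset{R_1}{\leftrightarrow}W_1\overset{L_2}{\leftrightarrow}\cdots\overset{L_n}{\leftrightarrow}T_n\overset{R_n}{\leftrightarrow}W_n\overset{L_{n+1}}{\leftrightarrow}B\overset{U_n}{\leftrightarrow}S_n\overset{U_{n-1}}{\leftrightarrow}\cdots\overset{U_1}{\leftrightarrow}S_1\overset{U_0}{\leftrightarrow}A.$$
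Write $S,T,W$ for the three vectors, and $T_{j[a]}$ for $T_j$ under $do(S_j=a)$. Each of $X_w,T_{j[a]},W_j,B_x,S_j,A_t$ is a function of its adjacent latents.

**Lower bounds.** Let $\bot=0$ if the $T_j$ are binary, and $\bot=2$ if they are ternary. Take the $U_j$ to be fair bits and the $L_j,R_j$ to be Bernoulli($\varepsilon$). For $b\in\{0,1\}$, define a model as follows.

- $S_j=U_{j-1}\oplus U_j$, $\;W_j=R_j\oplus L_{j+1}$, and $X=L_1\oplus W_1\oplus\dots\oplus W_n$.
- $T_j=\bot$ if $L_j\ne R_j$. Otherwise $T_j$ is $S_j$, replaced by a uniform value with probability $\varepsilon$.
- $A=U_0\oplus T_1\oplus\dots\oplus T_n$ if no $T_j$ equals $\bot$. Otherwise $A$ is a coin.
- $B=U_n\oplus b$ if $X=1$ and $L_{n+1}=0$. Otherwise $B$ is a coin.
- $Y$ is $A\oplus B$, flipped with probability $\varepsilon$.

Without intervention, if no $T_j$ equals $\bot$, then $L_j=R_j$ for all $j$, and hence $X=L_{n+1}$. So at least one of $A,B$ is always a coin. Each of $U_0,U_n$ is uniform given $S$. Therefore $(A,B)$ is uniform and independent of $(S,T,W,X)$, and $P(\mathbf V)$ does not depend on $b$. It is positive, because every $(w,x)$ arises from latents with $L_j=R_j$ for all $j$, and then every $t$ is possible.

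Under $do(X=0)$, $Y$ is fair. Under $do(X=1)$, in the limit $\varepsilon\to0$, we have $Y=b$ when no $S_j$ equals $\bot$, and $Y$ is fair otherwise. The first event has probability $2^{-n}$ in the binary case and $1$ in the ternary case. This proves both lower bounds.

**Upper bound.** Fix $x$ and two binary models $M_1,M_2$ with the same positive $P(\mathbf V)$. Write $\partial$ for the value of a quantity in $M_1$ minus its value in $M_2$, and call the quantity *shared* if this is zero. It suffices to prove
$$|\partial P(Y_x=1)|\le8e^{-n/300}.\tag{1}$$
We may assume $n\ge20$. The following are shared.

- **(a)** The probabilities $P(T_{j[s_j]}=t_j)=P(t_j\mid s_j)$, and the law of $(S,A_t)$, which is $P(s)P(a\mid s,t)$. Both identities hold because the responses of the $T_j$ are independent of the $U$'s.
- **(b)** The law of $(S,T_2,\dots,T_n,W,B_x)$. This tuple is independent of $L_1$, which determines $X$ once $W$ is given. Its law is therefore $P(s,t_{\ge2},w)\,P(b\mid s,t_{\ge2},w,x)$.

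Relabel the values of each $S_j$ so that
$$\theta_j=P(T_j=1\mid S_j=1)-P(T_j=1\mid S_j=0)\ge0.$$
Put $\Theta=\prod_j\theta_j$, and define
$$G_{s,t}=(-1)^{A_t+B_x}\mathbb 1[S=s],\qquad\delta(t)=\partial\,\mathbb E[G_{t,t}].$$

**Lemma 1 (Reduction to a Parity).** We have $|\delta(t)|\le2^{1-n}$ and $|\partial P(Y_x=1)|\le\frac\Theta2\sum_t|\delta(t)|$. ∎

*Proof.* The law of $(S,A_t,B_x)$ becomes shared when any one coordinate is summed out. For $B_x$ this is (a), and for $A_t$ it follows from (b). Summing out $S_j$ leaves $(A_t,S_{<j})$ and $(S_{>j},B_x)$, which are independent and have shared laws. Hence the difference of the two laws changes sign whenever one coordinate is flipped:
$$\partial P(S=s,A_t=a,B_x=b)=\tfrac14(-1)^{|s|+|t|+a+b}\,\delta(t).$$
In particular $|\delta(t)|=|\partial\mathbb E[G_{s,t}]|\le2P(s)$ for every $s$, and some $s$ has $P(s)\le2^{-n}$.

The responses of the $T_j$ and of $Y$ are independent of one another and of $(S,A_t,B_x)$. Thus
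$$P(Y_x=1)=\sum_{s,t,a,b}P(S=s,A_t=a,B_x=b)\,P(Y=1\mid a,b)\prod_jP(t_j\mid s_j).$$
Apply $\partial$, and use
$$\sum_s(-1)^{|s|+|t|}\prod_jP(t_j\mid s_j)=\Theta,\qquad\Big|\sum_{a,b}(-1)^{a+b}P(Y=1\mid a,b)\Big|\le2.\qquad\square$$

Lemma 1 gives $|\partial P(Y_x=1)|\le\Theta$, so assume from now on that $\Theta>e^{-n/300}$. Set
$$h=\lfloor n/20\rfloor,\qquad\zeta=2^{-n}\Theta,\qquad\xi=\prod_{j=h+2}^n2(1-\theta_j).$$
We have $\sum_j(1-\theta_j)\le-\ln\Theta<n/300$, and $\xi$ has at least $0.9n$ factors. The AM-GM inequality gives
$$\sqrt\xi\le135^{-0.45n}\le e^{-2.2n}.\tag{2}$$

For strings $s,t,w$ with $s_{>h}=t_{>h}$, define events on the left and right parts of the confounding path:
$$\begin{aligned}
\mathcal P&=\{X_w=x\}\cap\bigcap_{j\le h}\{T_{j[s_j]}=t_j,\ W_j=w_j\},\\
\mathcal E&=\bigcap_{j>h}\{T_{j[t_j]}=t_j\}\cap\bigcap_{h<j<n}\{W_j=w_j\}.
\end{aligned}$$
The event $\mathcal P$ has positive probability, which may be arbitrarily small. It involves only $L_1,R_1,\dots,R_h,L_{h+1}$. The event $\mathcal E$ depends on neither $s$ nor $w_n$.

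**Lemma 2 (Contraction).** In either model, let $f,g$ be functions of $(R_n,L_{n+1},U_0,\dots,U_n)$ with $|f|,|g|\le1$. Then
$$\big|\mathbb E[f\mathbb 1_{\mathcal E}\mid\mathcal P]\,\mathbb E[g\mathbb 1_{\mathcal E}]-\mathbb E[g\mathbb 1_{\mathcal E}\mid\mathcal P]\,\mathbb E[f\mathbb 1_{\mathcal E}]\big|\le\xi.\qquad\blacksquare$$

*Proof.* Take two independent copies of the latents. Condition the first on $\mathcal P$ and mark the second with primes. The expression inside the absolute value is
$$\mathbb E[\mathbb 1_{\mathcal E}\mathbb 1_{\mathcal E'}(fg'-gf')].$$
Write $e_j(L_j,R_j)=\mathbb 1[T_{j[t_j]}=t_j]$.

For $j>h$, exchange the two copies of $R_j$ and of all latents to its right on the path. This preserves the joint law and negates $fg'-gf'$. Among the paired indicator factors, it changes only $e_j(L_j,R_j)e_j(L_j',R_j')$. Averaging over the exchange replaces that factor by
$$D_j=\tfrac12\big[e_j(L_j,R_j)e_j(L_j',R_j')-e_j(L_j,R_j')e_j(L_j',R_j)\big].$$
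Do this for $j=h+1,\dots,n$ in turn. Later exchanges do not affect earlier $D_j$.

Since $|fg'-gf'|\le2$ and $|D_j|\le\frac12$, the expression has absolute value at most $\mathbb E\prod_{j\ge h+2}|D_j|$. These $D_j$ are independent, and their latents are unaffected by $\mathcal P$. Each vanishes unless one of its four indicators is zero, which has probability at most $4(1-\theta_j)$. So $\mathbb E|D_j|\le2(1-\theta_j)$. □

Lemma 2 is useful only when $P(\mathcal E\mid\mathcal P)$ is not too small. For most $t$, this can be arranged by choosing $s$.

**Lemma 3 (Choice of Context).** There are $w_1,\dots,w_{n-1}$ such that the following hold in $M_1$. For every $t$, $P(\mathcal E)\ge\zeta$. For each value of $w_n$, all but at most $2^{n-h}$ strings $t$ admit an $s$ with $s_{>h}=t_{>h}$ and $P(\mathcal E\mid\mathcal P)\ge\zeta$. ∎

*Proof.* The events $I_j=\{T_{j[0]}=0,\ T_{j[1]}=1\}$ are independent, and $P(I_j)\ge\theta_j$. By averaging, choose $w_1,\dots,w_{n-1}$ so that
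$$J=\bigcap_jI_j\cap\bigcap_{j<n}\{W_j=w_j\}$$
has probability at least $2\zeta$. The first claim follows from $J\subseteq\mathcal E$.

Fix $w_n$. For $i\le h$, put
$$\mathcal P_i=\{X_w=x\}\cap\bigcap_{j<i}\{T_{j[0]}=t_j,\ W_j=w_j\},\qquad J_i=\bigcap_{j>i}I_j\cap\bigcap_{i\le j<n}\{W_j=w_j\}.$$
These events involve latents on opposite sides of $T_i$, so $P(J_i\mid\mathcal P_i)=P(J_i)\ge2\zeta$. Given $t_{<i}$, at least one value of $t_i$ therefore satisfies
$$P(\{T_{i[0]}=t_i\}\cap J_i\mid\mathcal P_i)\ge\zeta.\tag{3}$$
Since $T_i$ is binary, at most one value fails. Hence at most one prefix $t_{\le h}$ fails (3) for every $i\le h$.

For any other $t$, take an $i$ satisfying (3) and let $s=(0,\dots,0,t_{i+1},\dots,t_n)$. Then $\mathcal P\subseteq\mathcal P_i$ and
$$\mathcal P_i\cap\{T_{i[0]}=t_i\}\cap J_i\subseteq\mathcal P\cap\mathcal E.$$
Thus $P(\mathcal E\mid\mathcal P)\ge\zeta$. □

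We now combine the lemmas. Fix $w$, $t$ and $s$ as provided by Lemma 3, and let
$$\mathcal F=\mathcal E\cap\{W_n=w_n\},\qquad\pi=P(\mathcal F\mid\mathcal P)>0,\qquad m(s)=\mathbb E[G_{s,t}\mathbb 1_{\mathcal F}].$$

*Step 1: shared quantities.* The events $\mathcal P,\mathcal E,\mathcal F$ involve only the $L$'s and $R$'s, so they are jointly independent of $S$. Given $S=s$, each of $\mathcal E$, $\mathcal F$ and $\mathcal P\cap\mathcal F$ is an event about observed values. Moreover, $\mathcal P$ is independent of $(S,W_{>h})$. Hence
$$\begin{aligned}
P(\mathcal P)&=P(x,t_{\le h},w_{\le h}\mid s,w_{>h}),\\
\mathbb E[G_{s,t}\mathbb 1_{\mathcal P\cap\mathcal F}]&=\mathbb E\big[(-1)^{A+B}\mathbb 1[S=s,T=t,W=w,X=x]\big].
\end{aligned}$$
So $P(\mathcal E)$, $P(\mathcal F)$, $\pi$ and $\mathbb E[G_{s,t}\mathbb 1_{\mathcal F}\mid\mathcal P]$ are all shared.

*Step 2: $|\partial m(s)|\le4\sqrt\xi/\zeta$.* Apply Lemma 2 in both models with $g=\mathbb 1[W_n=w_n]$ and $f=G_{s,t}\,g$. By Step 1, subtracting gives $\pi|\partial m(s)|\le2\xi$. This suffices when $\pi\ge\sqrt\xi$.

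If $\pi<\sqrt\xi$, apply Lemma 2 in $M_1$ with the same $g$ and $f=1$. It gives
$$\zeta P(\mathcal F)\le P(\mathcal E\mid\mathcal P)P(\mathcal F)\le\pi P(\mathcal E)+\xi\le2\sqrt\xi.$$
The claim then follows from $|\partial m(s)|\le2P(\mathcal F)$.

*Step 3: $|\partial m(t)|=|\partial m(s)|$.* Let $\sigma,\sigma'$ both agree with $t$ after position $h$ and differ only at some $j\le h$. Summing out $S_j$ splits the path, so
$$m(\sigma)+m(\sigma')=\mathbb E\big[(-1)^{A_t}\mathbb 1[S_{<j}=\sigma_{<j}]\big]\cdot\mathbb E\big[(-1)^{B_x}\mathbb 1[S_{>j}=\sigma_{>j}]\mathbb 1_{\mathcal F}\big].$$
The first factor is shared by (a). In the second, the indicator forces $S_{>h}=t_{>h}$, so $\mathcal F$ becomes $\{T_{>h}=t_{>h},W_{>h}=w_{>h}\}$. That factor is shared by (b), since $h\ge1$. Hence $\partial m(\sigma)=-\partial m(\sigma')$, and such flips lead from $s$ to $t$.

*Step 4: summation.* Suppose Lemma 3 provides an $s$ for $t$ at both values of $w_n$. The two choices of $s$ may differ. Since $G_{t,t}$ is independent of $\mathcal E$, the two corresponding quantities $m(t)$ sum to $P(\mathcal E)\,\mathbb E[G_{t,t}]$. Steps 1–3 then give
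$$|\delta(t)|\le8\sqrt\xi/\zeta^2.$$
At most $2^{n-h+1}$ strings $t$ remain, and each has $|\delta(t)|\le2^{1-n}$. By Lemma 1 and (2),
$$|\partial P(Y_x=1)|\le4\cdot8^n\Theta^{-2}\sqrt\xi+2^{1-h}\le4e^{-n/10}+4\cdot2^{-n/20}\le8e^{-n/300}.$$
This proves (1) and Thm. 1. Corol. 1 follows because $16e^{-n/300}<\tau(3n+4)$ for large $n$. □

### A.2 Proof of Theorem 2

Let $\mathbf A$ consist of $\mathbf Y$ and its ancestors in the diagram with $\mathbf X$ deleted. We use the soundness of the ID algorithm in the following form.

**Fact 1 (Tian & Pearl, 2003; Shpitser & Pearl, 2006).** If $P(\mathbf y_{\mathbf x})$ is not identifiable, then there are a c-component $\mathbf D$ of $\mathcal G[\mathbf A]$ and a bidirected-connected set $\mathbf F\supsetneq\mathbf D$ in which every vertex has a directed path to $\mathbf D$ inside $\mathbf F$. ∎

The set $\mathbf F$ meets $\mathbf X$. Otherwise $\mathbf F\subseteq\mathbf A$, contradicting the maximality of $\mathbf D$.

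It suffices to use values $\pm1$, with $\mathbf y$ all $+1$. For larger domains, split each domain into two parts, with the positive part of each outcome equal to its target value. Each variable then chooses uniformly within a part, and its children read only the sign.

Let each vertex of $\mathbf A\setminus\mathbf Y$ select one child in $\mathbf A$. For $v\in\mathbf A$, let $\psi_v$ be the product of the values of $v$ and of the vertices that selected it. Under the uniform law, the $\psi_v$ are independent signs. Each outcome is the product of the $\psi_v$ in its selection tree, and these trees partition $\mathbf A$.

Put $r_v=1+\psi_v/2$ on $\mathbf A\setminus\mathbf D$ and $r_v=1$ elsewhere. With $\lambda=2^{-N-1}$, we realize the positive distribution
$$P(\mathbf v)=2^{-N}\Big(1+\lambda^N\prod_{v\in\mathbf D}\psi_v\Big)\prod_vr_v\tag{4}$$
in two ways.

Let $\mathbf C$ be bidirected-connected. For $v\in\mathbf C$ and at most $2^N$ indices $j$, let $g_{v,j}$ be a function of the parents of $v$ with $|g_{v,j}|\le1$. Place independent fair signs $U_{e,j}$ on the edges of a spanning tree of $\mathbf C$. Give $v\in\mathbf C$ the conditional probabilities
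$$\tfrac12\Big(r_v+\lambda\sum_jv\,g_{v,j}\prod_{e\ni v}U_{e,j}\Big),$$
and give every other vertex $r_v/2$. These are nonnegative and sum to one over $v=\pm1$.

On averaging the product over the signs, a term survives only if the endpoints of every tree edge choose the same summand. So $\mathbf C$ contributes
$$2^{-|\mathbf C|}\Big(\prod_{v\in\mathbf C}r_v+\lambda^{|\mathbf C|}\sum_j\prod_{v\in\mathbf C}v\,g_{v,j}\Big).$$
If a vertex of $\mathbf C$ is intervened on, the sum over $j$ disappears.

Taking $\mathbf C=\mathbf D$ with one suitably scaled term realizes (4). For $\mathbf C=\mathbf F$, expand $\prod_{\mathbf D}\psi_v\prod_{\mathbf F\setminus\mathbf D}r_v$ into at most $2^N$ terms. Whenever a term lacks $\psi_v$ for some $v\in\mathbf F\setminus\mathbf D$, insert $1=v\cdot v$ and assign the second factor to a child of $v$ in $\mathbf F$. Every term now has the required form, and scaling by $\lambda^{N-|\mathbf F|}$ realizes (4) again.

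Under $do(\mathbf x)$, the perturbation survives in the first model and disappears in the second. Their values of the query differ by
$$\lambda^N\,\mathbb E_{\rm unif}\Big[\mathbb 1[\mathbf Y=\mathbf y]\prod_{v\in\mathbf D}\psi_v\prod_{v\in\mathbf A\setminus\mathbf D}(1+\psi_v/2)\Big].$$
As a polynomial in the $\psi_v$, the indicator has nonnegative coefficients and contains the term $2^{-|\mathbf Y|}\prod_{\mathbf A}\psi_v$. The difference is therefore at least $\lambda^N2^{-2N}=2^{-N(N+3)}$. □

### A.3 Proof of Theorem 3

Let $\varphi$ be an AND/OR formula in $k$ variables, viewed as a function of subsets $I\subseteq[k]$. Let $c(\varphi)$ be the maximum of $\mu(\mathbf 0)-\nu(\mathbf 0)$ over distributions $\mu,\nu$ on $\{0,1\}^k$ whose marginals agree on every $I$ with $\varphi(I)=0$.

**Lemma 4 (Realizing a Formula).** From $\varphi$ one can construct in polynomial time a diagram in which $P(\mathbf Y_{X=1}=\mathbf 0)$ has worst-case gap exactly $c(\varphi)$ from $P(\mathbf V)$, for any finite domains. ∎

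*Proof.* Represent $\varphi$ by a series-parallel network with terminals $a\ne b$ and edges labeled in $[k]$. Then $\varphi(I)=1$ exactly when the edges labeled in $I$ connect $a$ to $b$.

The variables are $X,W,Y_1,\dots,Y_k$ and one $T_e$ for each network edge. The directed edges are $W\to X\to Y_i$, and $T_e\to Y_i$ when $e$ has label $i$. For each network node, form a bidirected clique on its incident $T_e$, adding $X$ at $a$ and $W$ at $b$. Form one more clique on $\{W\}\cup\mathbf Y$.

*Upper bound.* Suppose $\varphi(I)=0$. Split the $T_e$ labeled in $I$ into $\mathbf T'$, those reachable from $a$ through such edges, and the rest $\mathbf T''$. No bidirected edge joins $\{X\}\cup\mathbf T'$ to $\mathbf T''\cup\{W\}\cup\mathbf Y$, so these groups have independent latents.

Conditioning on $(W,\mathbf T',\mathbf T'')$ restricts each group's latents separately. Given these values, $X$ depends only on the first group's latents, and $\mathbf Y_I$ under $do(X=1)$ depends only on the second's. Adjustment for $(W,\mathbf T',\mathbf T'')$ therefore identifies the interventional law of $\mathbf Y_I$. Applying the definition of $c(\varphi)$ to the indicators $\mathbb 1[Y_i\ne0]$ gives $\Delta\le c(\varphi)$.

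*Lower bound.* As in A.2, binary variables suffice. Take Bernoulli($\varepsilon$) latents $U_u$ at the network nodes and $U_*$ on the outcome clique. The outcome clique also holds a vector $Z$, drawn from an optimal $\mu$ in one model and from the matching $\nu$ in the other. Define:

- $T_e=1$ if the latents at the ends of $e$ differ, and $T_e\sim$ Bernoulli($\varepsilon$) otherwise;
- $W=U_b\oplus U_*$ and $X=W\oplus U_a$;
- $Y_i=Z_i$ if $X=1$, $U_*=0$ and all $T_e$ labeled $i$ are zero, and a coin otherwise.

The set $I$ of copied coordinates is independent of $Z$. Without intervention, $\varphi(I)=1$ would imply $U_a=U_b$, and hence $X=U_*$. This is impossible when any coordinate is copied. So $\varphi(I)=0$, and the two observational laws agree.

They are positive: when all $U_u$ are equal, every value of $(X,W,\mathbf T)$ is possible and all outcomes are coins. Under $do(X=1)$, we have $\mathbf Y=Z$ with probability tending to one as $\varepsilon\to0$. □

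**Fact 2 (Feige & Kilian, 1998; Zuckerman, 2007).** Given a graph on $g$ vertices, it is NP-hard to distinguish chromatic number at most $g^{1/10}$ from independence number at most $g^{1/10}$. ∎

We may assume that the graph has an edge and that $g$ is large. Set $q=\lceil g^{1/10}\rceil$, $m=q^5$ and $L=q^2$. Take the vertices of $m$ copies of the graph as variables. Let $\varphi(I)=1$ when $I$ contains both ends of an edge in more than $L$ copies. Threshold functions have polynomial-time constructible monotone formulas (Ajtai et al., 1983), so $\varphi$ does too.

*Small chromatic number.* Fix a $q$-coloring. For $z=(z_1,\dots,z_m)\in(\{0,1\}^g)^m$, let $J$ count the nonzero blocks. Let $h_j$ be the fraction of color classes on which $z_j$ vanishes. For an admissible pair $\mu,\nu$, consider the polynomial
$$F(u)=(\mathbb E_\mu-\mathbb E_\nu)\Big[u^J\prod_jh_j\Big].$$
Then $F(0)=\mu(\mathbf 0)-\nu(\mathbf 0)$. Every nonzero block has $h_j\le\rho:=1-1/q$, so $|F|\le2$ on the complex disc $|u|\le1/\rho$.

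Any polynomial in $J$ of degree at most $L$, multiplied by $\prod_jh_j$, is a linear combination of functions that each read at most $L$ whole blocks and one color class in every other block. Such functions have equal expectations under $\mu$ and $\nu$. Hence $F$ vanishes to order at least $L+1$ at $u=1$. Jensen's formula gives $|F(0)|\le2\rho^{L+1}$, so $c(\varphi)\le2e^{-q}$.

*Small independence number.* We first show that there are distributions on $\{0,1\}^K$ with equal $d$-wise marginals and
$$\mu(\mathbf 0)-\nu(\mathbf 0)\ge1-\alpha(K,d),\qquad\alpha(K,d)=\frac{2d^2\ln K+1}K.\tag{5}$$
Let $c$ be the optimum and $f=\mathbb 1[z=\mathbf 0]$. Linear programming duality gives a polynomial $p$ of degree at most $d$ with $f\le p\le f+c$. Its mean $\bar p(t)$ under independent Bernoulli($t$) bits has degree at most $d$ and lies in $[0,2]$. Markov's polynomial inequality gives $|\bar p'|\le2d^2$ on $[0,1]$. Since $\bar p(0)\ge1$,
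$$1-2d^2t\le\bar p(t)\le(1-t)^K+c.$$
Taking $t=\ln K/K$ proves (5).

Now take an outer pair for $(K,d)=(m,L)$ and an inner pair for $(K,d)=(g,q)$. Draw $m$ bits from one of the outer distributions. Independently replace each zero by a sample from the inner $\mu$, and each one by a sample from the inner $\nu$.

If $\varphi(I)=0$, then $I$ has at most $q$ elements in all but at most $L$ blocks. Its marginal depends on at most $L$ outer bits, so the composed pair is admissible. Therefore
$$c(\varphi)\ge1-2\alpha(m,L)-(m+1)\alpha(g,q)=1-O(\log q/q).$$
The diagram of Lemma 4 has size polynomial in $q$, and the theorem follows. □

### A.4 Proof of Theorem 4 and Corollary 2

*Construction.* Suppose the verifier uses $k\ge1$ random bits and gates of fan-in at most two. Put $X,Y,S_1,\dots,S_k$ in a bidirected clique. Add a set $\mathbf M$ of unconfounded variables:

- a variable $C_i$ for each random bit, with sole parent $S_i$;
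- a variable for each gate, with its inputs as parents;
- a variable for each answer bit, with that prover's question wires as parents.

The parents of $Y$ are $X$ and $\mathbf M$.

A *violation* is an assignment to one gate and its inputs that breaks the gate's rule, or the assignment of zero to the verdict gate. Call $\mathbf m$ *valid* if it contains no violation. The list $\mathbb Z$ consists of $P(\mathbf V)$ and the following experiments: $do(X=0)$; $do(X=1,S_i=0)$ for each $i$; and $do(X=1,\mathbf z)$ for each violation $\mathbf z$.

*Upper bound.* Consider two models that agree on positive data. They share $P(Y_{X=0}=1)$. They also share every factor of $\kappa(\mathbf m\mid s)=\prod_{V\in\mathbf M}P(v\mid\mathbf{pa}_V)$. Put $u(s,\mathbf m)=P(S=s,\ Y_{X=1,\mathbf m}=1)$, so that
$$P(Y_{X=1}=1)=\sum_{s,\mathbf m}u(s,\mathbf m)\,\kappa(\mathbf m\mid s).$$

After division by these positive factors, the violation experiments determine $u(s,\mathbf m)$ for every invalid $\mathbf m$. The experiment on $S_i$ determines $\sum_{s_i}u(s,\mathbf m)$. Hence $\partial u(s,\mathbf m)=(-1)^{|s|}d_{\mathbf m}$, where $d_{\mathbf m}=0$ for invalid $\mathbf m$. Since $0\le u(s,\mathbf m)\le P(s)$ for all $s$, we have $|d_{\mathbf m}|\le2^{-k}$.

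Only the factors $P(c_i\mid s_i)$ of $\kappa$ involve $s$, and $|\sum_s(-1)^{|s|}\prod_iP(c_i\mid s_i)|\le1$. The gate factors are at most one. A valid $\mathbf m$ is determined by the random bits $c$ and an accepted pair of answers. Writing $q_1(c),q_2(c)$ for the questions, we obtain
$$|\partial\,\mathrm{ATE}|\le2^{-k}\sum_{(c,a_1,a_2)\text{ accepted}}\kappa_1(a_1\mid q_1(c))\,\kappa_2(a_2\mid q_2(c)),$$
where $\kappa_i$ is the product of prover $i$'s answer factors. The right side is the acceptance probability of a pair of randomized strategies, so it is at most the value.

*Lower bound.* Let the clique's latent contain a uniform string $S^\circ$ and an independent Bernoulli($\varepsilon$) bit $X^\circ$. These are the natural values of $S$ and $X$. Let $C_i$ copy $S_i$, let the gates compute correctly, and let the answers follow optimal strategies. Flip the output of each mechanism in $\mathbf M$ independently with probability $\varepsilon$. For $b\in\{0,1\}$, set
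$$Y=b\oplus\bigoplus_i(S_i^\circ\oplus C_i)$$
if $X=1$, $X^\circ=0$ and $\mathbf M$ is valid. Otherwise $Y$ is a coin.

In every available distribution, $Y$ is fair and independent of the other variables. Under $do(X=1,S_i=0)$, this holds because $S_i^\circ$ affects nothing else. In the remaining cases, $Y$ is a coin by definition. The data are thus positive and independent of $b$.

Under $do(X=1)$, in the limit $\varepsilon\to0$, we have $Y=b$ when the verifier accepts, and $Y$ is a coin otherwise. This proves Thm. 4. □

**Fact 3 (Babai et al., 1991; Feige & Lovász, 1992).** Every language in NEXP has a polynomial-time map from inputs of length $\ell$ to two-prover games, with value $1$ on members and at most $2^{-\ell}$ on nonmembers. ∎

*Proof of Corollary 2.* By Thm. 4 and Fact 3, deciding $\Delta>\tau$ is NEXP-hard.

For membership, suppose each c-component $\mathbf D$ is a clique. A model is then specified by an arbitrary law $p_{\mathbf D}$ on the tuples of response functions of each component. Every distribution in $\mathbb Z$ is a product of c-factors, each linear in one $p_{\mathbf D}$. A positive distribution determines its c-factors (Tian & Pearl, 2003).

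Two positive models therefore agree on $\mathbb Z$ exactly when each pair $(p_{\mathbf D},p'_{\mathbf D})$ lies in a certain polytope. This polytope is defined by nonnegativity and exponentially many equations with coefficients $0,\pm1$. Positive pairs are dense in the product of the polytopes, as one sees by mixing both models' laws with uniform laws.

The ATE difference is affine in each pair, so it is maximized at a tuple of vertices. Each vertex has at most exponentially many nonzero entries. Each entry has exponential bit length and is indexed by exponential-size truth tables. Such a tuple can be guessed and checked in exponential time. So deciding $\Delta>\tau$ is in NEXP.

A proof system as in the statement would give coNEXP ⊆ NP. Then NP = EXP = coNP, and so NEXP ⊆ NP. This contradicts the nondeterministic time hierarchy theorem. □

## B Connection to Related Works

**Approximate identification.** Def. 1 is the $\varepsilon$-identifiability of Li et al. (2026), with $\tau=2\varepsilon$ and restricted to positive data. Their sufficient conditions for causal effects assume that some probability is small. Thm. 1 needs only the diagram, binary domains and positivity. Bynum et al. (2026) study an error tolerance relative to a prior over models. Tan et al. (2024) prove consistency of neural bounds, whereas we study the width of the population bounds. Schulman & Srivastava (2016) exhibit the opposite phenomenon to Thm. 1: identifiable effects that are severely ill-conditioned.

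**Completeness proofs.** Our lower-bound models adapt the parity constructions of Shpitser & Pearl (2006). Kivva et al. (2022) showed that positivity needs care in such arguments. The proof of Thm. 2 is a quantitative relative of the perturbations used by Evans (2018). These works concern exact identification or the dimension of the model. We know of no earlier non-identifiable treatment effect whose gap is uniformly small.

**Complexity.** Bläser et al. (2025) study satisfiability of formulas that constrain causal probabilities. Our inputs contain no numerical constraints. They consist of a diagram, a query and the names of the available distributions.

**Techniques.** The exchange in Lemma 2 follows the path-switching idea of Karlin & McGregor (1959). The quantity $c(\varphi)$ comes from approximate inclusion-exclusion and visual secret sharing, where estimates like (5) are standard (Linial & Nisan, 1990; Naor & Shamir, 1994; Bogdanov et al., 2016). Bounding a constant term through a high-order zero at one is an idea found in Borwein et al. (1999).

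## C Frequently Asked Questions

**Q1. Do these results contradict the completeness theorem of Xia et al. (2022)?**

**Answer.** No. That theorem compares the maximum and minimum exactly. Our results show that it has no counterpart at a fixed positive threshold.

**Q2. Does Thm. 1 apply to diagrams of the size used in their experiments?**

**Answer.** No. We have not optimized the constants, and the stated bound falls below $0.05$ only at about 5,200 variables. The theorem rules out a general guarantee for the test. It does not predict failure on small benchmarks.
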